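\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{label=(\arabic*),leftmargin=*}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\bf When Are Distributional Shifts Free in\\ Anytime Valid Conformal Prediction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal procedure can keep its true miscoverage rate, averaged over a rolling window, below a target level at all times under unknown distributional shifts. This protection widens the prediction sets even if no shift ever occurs. We ask how much of the widening is due to the shifts, as opposed to monitoring forever. We answer the question for independent observations with arbitrary laws, and more generally for streams whose laws react to the data with a delay of one window. If the window covers a fraction $\theta$ of the history, the optimal loss on IID data is $\kappa(\theta)$ times the classical time-uniform margin, where $\kappa(\theta)=1/(2\sqrt{1-\theta})$ for $\theta\le1/2$ and $\kappa(\theta)=\sqrt\theta$ for $\theta\ge1/2$. Without protection against shifts, the optimal constant is $\sqrt\theta$. Hence, to first order, arbitrary shifts are free if and only if the window covers at least half of the history. For polynomial windows, exactly half of the classical margin is needed, and this fails if the delay is shortened by any constant factor. For a sufficiently long fixed window of length $k$ and target level $\alpha$, miscoverage rates $p_t$ can be sustained at almost all times if and only if $\sum_tp_t^{\lfloor\alpha k\rfloor+1}<\infty$.
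\end{abstract}

\section{Introduction}\label{sec:intro}

A forecasting system that runs indefinitely is judged by its recent reliability, and it may be inspected at any moment. Let $\nu_t$ be the conditional probability, given the past, that its prediction set at time $t$ misses the response. \citet{fang} shows that bounded sets cannot control each $\nu_t$ under unknown shifts, and proposes to control an average over the last $k_\tau$ periods instead:
\begin{equation}\label{eq:goal}
\PP\big(\forall\tau\ge1:\ \bar\nu_\tau\le\alpha\big)\ge1-\delta,
\qquad
\bar\nu_\tau=\frac1{k_\tau}\sum_{t=\tau-k_\tau+1}^{\tau}\nu_t .
\end{equation}
The procedure in that paper achieves \eqref{eq:goal} on every stream by adding a confidence margin to the realized misses. Its efficiency loss is bounded by $O(\sqrt{\tau\log\tau}/k_\tau)$. With a fixed window, it abstains at $96\%$ of the steps in simulations, including those without any shift.

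Losses of this kind have two sources. A guarantee that holds at all times is costly even for independent and identically distributed (IID) data. A guarantee that survives shifts may cost more. This paper separates the two and determines both exactly to first order.

\paragraph{Related Literature.}
One line of work gives time-uniform control of true error probabilities. It covers quantiles of IID data \citep{hr}, conformal risk under shifts with known importance weights \citep{hultberg}, and running averages of arbitrary conditional means \citep{howard}. The need for an iterated logarithm in such results goes back to \citet{farrell}.

A second line, starting with \citet{gibbs}, controls realized misses on arbitrary sequences. \citet{gui}, \citet{liangb} and \citet{liu} determine the rates at which such control degrades performance on IID data. We also measure the price of robustness on IID data. Our constraint, however, concerns the unobserved $\nu_t$ over rolling windows, and for growing windows the effect we study lies in the leading constant. \citet{lianga} study independent observations with drifting laws under a regret criterion.

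Our proofs borrow from multiple testing. Charging an error budget only for large $p$-values is the idea of \citet{storey} and, online, of the Adaptive-Spending rule of \citet{tian}; lagged dependence is treated there and in \citet{zrnic}. One of our lower bounds uses the undetectable sparse mixtures of \citet{ingster} and \citet{donoho}.

\paragraph{Targets and Inferential Goals.}
We require \eqref{eq:goal} on all \emph{exogenous} streams, whose conditional laws are arbitrary but are determined one window in advance. This class is smaller than that of \citet{fang}, and it contains every sequence of independent observations. Subject to this requirement, we minimize the loss $\alpha-\bar\nu_\tau$ on IID data with an unknown law. The unit of loss is the classical margin
\begin{equation}\label{eq:eps}
\epsilon_\tau=\sqrt{\frac{2\alpha(1-\alpha)\,\ell_\tau}{k_\tau}},
\qquad
\ell_\tau=\log\frac{\tau}{k_\tau}+\log\log(\tau+16).
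\end{equation}
For regular windows with $k_\tau/\tau\to\theta\in[0,1)$, we show that the optimal loss is $\kappa(\theta)\epsilon_\tau$, where
\begin{equation}\label{eq:kappa}
\kappa(\theta)=
\begin{cases}
\dfrac{1}{2\sqrt{1-\theta}}, & \theta\le1/2,\\[2ex]
\sqrt\theta, & \theta\ge1/2.
\end{cases}
\end{equation}
If \eqref{eq:goal} is required only on IID streams, the optimal loss is $\sqrt\theta\,\epsilon_\tau$. The two agree exactly when $\theta\ge1/2$.

\paragraph{Methods.}
Since $\kappa(\theta)<1$, our procedure uses a margin smaller than the fluctuations of the realized misses. This is possible because a stream that commits to a high miscoverage rate cannot choose the sign of the noise that follows. Before it produces a window that looks deceptively normal, it is likely to produce windows that look very bad. We therefore let each window place a deposit from the error budget, which is refunded unless its count is unusually high. For the lower bounds, we write IID streams as mixtures of shifting ones.

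\paragraph{Paper Structure.}
Section \ref{sec:warmup} motivates \eqref{eq:kappa}. Section \ref{sec:setup} defines the problem and states the lower bounds, Propositions \ref{prop:prop} and \ref{prop:sub}. In Section \ref{sec:theory}, Theorem \ref{thm:alg} gives the matching procedure, Theorem \ref{thm:main} states the optimal constants, and Theorem \ref{thm:fixed} treats fixed windows. Section \ref{sec:disc} discusses limitations. The appendices contain all proofs.

\section{Warmup: Margins and Warnings}\label{sec:warmup}

This section is heuristic, and no proof depends on it.

Up to time $\tau$, there are about $M=e^{\ell_\tau}$ essentially different windows. The realized average in one of them deviates from its mean by $x\epsilon_\tau$ with probability about $M^{-x^2}$. Deviations of size $\epsilon_\tau$ therefore keep occurring \citep{cr}, and a deterministic margin added to the realized average has to cover them.

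Now compare each window with a baseline estimated from the data before it. Suppose that the true rate in a window exceeds the baseline by $a\epsilon_\tau$. Its realized average still agrees with the baseline with probability about $M^{-a^2}$, in which case the window is misleading. For $a<h<2a$, its realized average exceeds the baseline by $h\epsilon_\tau$ with the larger probability $M^{-(h-a)^2}$. Call this event a warning. Each warning then accounts for a probability $M^{-(2ah-h^2)}$ of being misled.

On IID data, estimating the baseline inflates the variance of the comparison by $1/(1-\theta)$. There are thus about $M^{1-(1-\theta)h^2}$ warnings, which together account for a probability
\[
M^{1-(2ah-\theta h^2)} .
\]
Some $h\in(a,2a)$ makes this vanish precisely when $a>\kappa(\theta)$, because
\begin{equation}\label{eq:sup}
\sup_{a<h<2a}\,(2ah-\theta h^2)=a^2/\kappa(\theta)^2 .
\end{equation}
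The unconstrained maximizer $h=a/\theta$ reaches the boundary $2a$ at $\theta=1/2$, which explains the transition.

\section{Set-up}\label{sec:setup}

Fix $\alpha,\delta\in(0,1)$ and write $\sigma^2=\alpha(1-\alpha)$. The nonconformity scores $R_t=R(X_t,Y_t)$ are adapted to a filtration $(\F_t)_{t\ge0}$. A \emph{procedure} chooses a threshold $q_t\in[-\infty,\infty]$ as a measurable function of $R_1,\dots,R_{t-1}$ and issues the set $\{y:R(X_t,y)\le q_t\}$. It \emph{abstains} if $q_t=\infty$. The score $R_t$ is observed in either case, and the true miscoverage rate is
\[
\nu_t=\PP(R_t>q_t\mid\F_{t-1}).
\]

\subsection{Targets}

A window rule is a sequence with $k_1=1$ and $k_{\tau+1}-k_\tau\in\{0,1\}$. Put $s_\tau=\tau-k_\tau$ and $W_\tau=\{s_\tau+1,\dots,\tau\}$, so that the target $\bar\nu_\tau$ is the average of $\nu_t$ over $W_\tau$. We call a rule \emph{regular} if it is of one of two types:
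\begin{enumerate}
\item \emph{proportional}: $k_\tau=\lceil\theta\tau\rceil$ with $\theta\in(0,1)$;
\item \emph{sublinear}: $k_\tau$ is regularly varying with index $\beta\in[0,1)$ and $k_\tau/\log\tau\to\infty$. In this case we set $\theta=0$.
\end{enumerate}
Sublinear rules include $\lceil\tau^\beta\rceil$ for every $\beta\in(0,1)$, as well as windows of order $\log^2\tau$.

\begin{definition}[Classes of streams]
For $\rho\in(0,1]$, a stream is \emph{$\rho$-exogenous} if, for every $t$, the conditional law of $R_t$ given $\F_{t-1}$ is $\F_{t-\lceil\rho k_t\rceil}$-measurable. It is \emph{exogenous} if this holds with $\rho=1$. It is \emph{independent} if the scores are independent and generate the filtration. It is \emph{stable} if, in addition, the scores have a common continuous law $P$.
\end{definition}

Stable streams are independent, and independent streams are exogenous. Neither of the two larger classes restricts the number, timing or size of the shifts. An autoregression with a known regression function and independent innovations of arbitrary laws has independent residual scores. Exogenous streams also allow latent regimes, included in $\F_0$, and arbitrary feedback from data older than one window.

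\subsection{Inferential Goals}

A procedure is \emph{valid} for a class if \eqref{eq:goal} holds on every stream in that class.

\begin{definition}[Loss]
Let $c>0$. A procedure has \emph{loss at most $c$ at $P$} if, on the stable stream with law $P$, as $\tau\to\infty$,
\begin{equation}\label{eq:loss}
\PP(\bar\nu_\tau\ge\alpha-c\epsilon_\tau)\to1
\qquad\text{and}\qquad
\frac1{k_\tau}\sum_{t\in W_\tau}|\nu_t-\alpha|\to0\ \text{ in probability.}
\end{equation}
It has \emph{loss at most $c$} if this holds at every continuous $P$. The \emph{optimal loss} for a class is the infimum of all $c$ such that some procedure is valid for the class and has loss at most $c$.
\end{definition}

The second condition in \eqref{eq:loss} says that the procedure learns the right quantile. It excludes rules that reach an average of $\alpha$ by alternating between the empty set and the whole line.

\subsection{Impossibility Results}

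\begin{proposition}[Proportional windows]\label{prop:prop}
Consider a proportional window rule and a procedure with loss at most $c$.
\begin{enumerate}
\item If the procedure is valid for independent streams, then $c\ge\kappa(\theta)$.
\item If the procedure is valid for stable streams, then $c\ge\sqrt\theta$.
\end{enumerate}
\end{proposition}

The proof splits the variance of each miss into a fraction $w$ of fresh noise and a fraction $1-w$ that is fixed in advance as a shift. The observed scores remain exactly IID. Given the scores, the true window average is uncertain for two reasons. The hidden shifts contribute a relative variance $w(1-w)$, and the unknown law contributes $\theta w^2$. This gives a formula dual to \eqref{eq:sup},
\[
\kappa(\theta)^2=\max_{0\le w\le1}\{w(1-w)+\theta w^2\}.
\]
For $\theta\ge1/2$, the maximum is at $w=1$, so the least favorable streams have no shifts.

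\begin{proposition}[Sublinear windows]\label{prop:sub}
Consider a sublinear window rule and a procedure with loss at most $c$ at a single continuous law $P$.
\begin{enumerate}
\item If $c<1/2$, there is an independent stream on which, almost surely, $\bar\nu_\tau>\alpha$ for some $\tau$. Its law differs from $P$ in only $O(j^{1/4})$ of the first $j$ consecutive disjoint windows. In each such window $W_\tau$, the law is constant and within total variation distance $\epsilon_\tau/2$ of $P$.
\item If the procedure is valid for $\rho$-exogenous streams, then $c\ge1/\sqrt{2+2\rho}$.
\end{enumerate}
\end{proposition}

By Part (1), rare and small shifts already force the constant $1/2$, even if $P$ is known. By Part (2), this constant cannot be attained if the stream may react after a fraction $\rho<1$ of a window.

\section{Theory and Methods}\label{sec:theory}

Let $\widehat G_s(q)=s^{-1}\sum_{t\le s}\one\{R_t>q\}$, with $\widehat G_0\equiv1$. Given deterministic levels $\alpha_t$, we use empirical quantiles of the scores that precede the current window,
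\begin{equation}\label{eq:base}
\hat q_t=\inf\{q\in\mathbb R:\widehat G_{s_t}(q)\le\alpha_t\},\qquad\inf\emptyset=\infty .
\end{equation}
Both of our procedures either use $q_t=\hat q_t$ or abstain. In both cases, define
\[
E_t=\one\{R_t>\hat q_t\},\quad
\mu_t=\EE[E_t\mid\F_{t-1}],\quad
S_\tau=\sum_{t\in W_\tau}E_t,\quad
\Lambda_\tau=\sum_{t\in W_\tau}\mu_t .
\]
The count $S_\tau$ is observed, while $\Lambda_\tau$ is not.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item On an exogenous stream, $(\mu_t)_{t\in W_\tau}$ is $\F_{s_\tau}$-measurable. Given $\F_{s_\tau}$, the variables $(E_t)_{t\in W_\tau}$ are independent Bernoulli variables with these means.
\item If $\Lambda_t\le\alpha k_t$ at every time $t$ without abstention, then $\bar\nu_\tau\le\alpha$ for all $\tau$.
\end{enumerate}
\end{lemma}

\subsection{Growing Windows}

Consider a regular window rule and put $d_\tau=k_\tau\epsilon_\tau$. Given $c>\kappa(\theta)$, use \eqref{eq:sup} to choose $a$, $h$ and $\eta$ with
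\begin{equation}\label{eq:param}
\kappa(\theta)<a<c,\qquad a<h<2a,\qquad 2ah-\theta h^2>1,\qquad \eta=(c-a)/3 .
\end{equation}
In \eqref{eq:base}, take $\alpha_t=\alpha-c\chi\epsilon_t$, where $\chi=(1+\sqrt{1-\theta})/2$ corrects for the variation of $\epsilon_t$ within a window. The baseline for $S_\tau$, computed before the window opens, is
\[
\widehat\Lambda_\tau=\sum_{t\in W_\tau}\widehat G_{s_\tau}(\hat q_t).
\]

We examine the windows that end at the times $t_1=1$ and $t_{i+1}=t_i+g_i$, where $g_i=\lceil k_{t_i}/\ell_{t_i}\rceil$. We refer to the window $W_{t_i}$ as \emph{check $i$}, and set
\[
\delta_i=\frac{\delta}{4i(i+1)},\qquad
b_i=\sqrt{2g_i\log(1/\delta_i)},\qquad
u_i=\alpha k_{t_i}-(a+2\eta)d_{t_i}.
\]
The \emph{deposit} $f_i$ is the smallest $f\ge0$ such that
\begin{equation}\label{eq:deposit}
\PP(S\le u_i)\le\delta_i+f\,\PP(S\ge u_i+hd_{t_i})
\end{equation}
for every sum $S$ of $k_{t_i}$ independent Bernoulli variables with $\EE S\ge u_i+ad_{t_i}$. If there is no such $f$, then $f_i=\infty$. The deposits do not depend on the data.

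\begin{algo}[Conformal prediction with refundable deposits]\label{alg:grow}
For $j\ge0$, the checks with $2^j\le i<2^{j+1}$ share an account with initial balance $\delta/\{4(j+1)(j+2)\}$.
\begin{enumerate}
\item \emph{Funding.} At time $s_{t_i}$, check $i$ is \emph{eligible} if $\widehat\Lambda_{t_i}\le u_i$. If it is eligible and its account holds at least $f_i$, withdraw $f_i$ and call the check \emph{funded}.
\item \emph{Settlement.} At time $t_i$, check $i$ gives a \emph{warning} if $S_{t_i}\ge u_i+hd_{t_i}$. A funded check returns its deposit unless it gives a warning. It \emph{passes} if $u_i-2\eta d_{t_i}\le S_{t_i}\le u_i$. An unfunded check never passes.
\item \emph{Prediction.} At time $t\in(t_i,t_{i+1}]$, use $q_t=\hat q_t$ if check $i$ passed and
\begin{equation}\label{eq:issue}
\sum_{r=s_t+1}^{t-1}E_r+1+(a+2\eta)d_{t_i}+b_i\le\alpha k_t .
\end{equation}
Otherwise, and at $t=1$, abstain.
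\end{enumerate}
\end{algo}

The next two lemmas make the estimates of Section \ref{sec:warmup} precise. The first one holds although the variance of $S$ in \eqref{eq:deposit} is unknown and may be zero.

\begin{lemma}[Size of the deposits]\label{lem:deposit}
As $i\to\infty$, $f_i\le i^{-(2ah-h^2)+o(1)}$.
\end{lemma}

\begin{lemma}[Deviations on stable streams]\label{lem:stable}
Let $c>0$ be arbitrary in the definition of $\alpha_t$. Fix $x,y\in\mathbb R$ and $V>x^2+y^2\theta/(1-\theta)$. For all large $\tau$, on every stable stream,
\[
\PP\big(x(S_\tau-\Lambda_\tau)+y(\Lambda_\tau-\widehat\Lambda_\tau)\ge d_\tau\big)\le e^{-\ell_\tau/V}.
\]
\end{lemma}

\begin{theorem}\label{thm:alg}
For every regular window rule and every $c>\kappa(\theta)$, Algorithm \ref{alg:grow} has the following properties.
\begin{enumerate}
\item It is valid for exogenous streams.
\item On every stable stream, the probability that it abstains anywhere in $W_\tau$ tends to zero. Moreover, $(\alpha-\bar\nu_\tau)/\epsilon_\tau\to c$ and $\max_{t\in W_\tau}|\nu_t-\alpha|\to0$ in probability.
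\end{enumerate}
\end{theorem}

Part (1) involves no asymptotics. By \eqref{eq:deposit}, the probability of ever being misled by a check is at most $\sum_i\delta_i$ plus the expected total of forfeited deposits, and the accounts cap that total. Part (2) holds because a stable stream forfeits very little. Together with the lower bounds, this leads to our main result.

\begin{theorem}[The price of shifts]\label{thm:main}
For every regular window rule and all $\alpha,\delta\in(0,1)$:
\begin{enumerate}
\item the optimal loss is $\kappa(\theta)$, both for independent and for exogenous streams;
\item the optimal loss for stable streams is $\sqrt\theta$.
\end{enumerate}
In particular, these losses are equal if and only if $\theta\ge1/2$.
\end{theorem}

The window $k_\tau=\lceil\tau/2\rceil$ in the simulations of \citet{fang} is thus the shortest proportional window for which shifts are free. For $0<\theta<1/2$, shifts multiply the loss by $1/(2\sqrt{\theta(1-\theta)})$. For $k_\tau=\lceil\tau^\beta\rceil$, the optimal gap between $\alpha$ and $\bar\nu_\tau$ is asymptotically
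\[
\sqrt{\frac{\alpha(1-\alpha)(1-\beta)\log\tau}{2\tau^{\beta}}},
\]
which vanishes for every $\beta\in(0,1)$.

\subsection{Fixed Windows}

Now let $k_\tau=\min\{\tau,k\}$, and let $m=\lfloor\alpha k\rfloor+1$ be the smallest integer that exceeds $\alpha k$. Here the same idea needs an inequality without an additive term.

\begin{lemma}\label{lem:fixed}
Let $m\ge3$, and let $B_1,\dots,B_k$ be independent Bernoulli variables whose sum $S$ satisfies $\EE S>\alpha k$. Then
\[
\PP(B_1=\dots=B_{k-1}=0)\le4m\,e^{2-\alpha k}\,\PP(S\ge m).
\]
\end{lemma}

\begin{algo}[Fixed windows]\label{alg:fixed}
Given rates $(p_t)$ and a starting time $t_0>2k$, put $\hat q_t=\infty$ for $t<t_0$. For $t\ge t_0$, use \eqref{eq:base} with $\alpha_t=p_t+t^{-2/5}$. At time $t$, use $q_t=\hat q_t$ if $E_r=0$ for all $r\in W_t\setminus\{t\}$ and $S_r<m$ for all $r<t$. Otherwise, abstain.
\end{algo}

\begin{theorem}[A series test]\label{thm:fixed}
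Let $(p_t)$ be positive and non-increasing, and let $\mathcal T=\{t:\nu_t\ge p_t\}$.
\begin{enumerate}
\item Suppose that $\sum_tp_t^m<\infty$ and $4mk\,e^{2-\alpha k}\le\delta$. Then Algorithm \ref{alg:fixed} is valid for exogenous streams. For every $\delta'>0$, there is a $t_0$ such that, on every stable stream, $\mathcal T$ has density one with probability at least $1-\delta'$.
\item Suppose that $\sum_tp_t^m=\infty$, and consider any procedure that is valid for independent streams. On every stable stream, $\mathcal T$ has lower density at most $\alpha$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Times in $\mathcal T$ are not abstentions, so a fixed window is compatible with a vanishing share of abstentions over an infinite horizon. For $\alpha=\delta=0.05$ and $k=500$, the values used by \citet{fang}, we have $m=26$ and $4mk\,e^{2-\alpha k}<10^{-5}$. A miscoverage rate of order $t^{-1/25}$ can then be sustained, while one of order $t^{-1/26}$ cannot.

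\section{Discussion}\label{sec:disc}

For regular windows, Theorem \ref{thm:main} identifies the cost of anytime validity alone and the additional cost of arbitrary exogenous shifts. The additional cost disappears, to first order, once the window covers half of the history.

Validity holds in finite samples, but our efficiency statements are asymptotic, and the algorithms are not tuned for moderate horizons. We report no simulations. Efficiency is measured on stable streams only. After an actual shift, Algorithm \ref{alg:grow} may abstain for a long time, and Algorithm \ref{alg:fixed} may stop for good. The validity proofs allow any thresholds $\hat q_t$ computed from data up to time $s_t$, so more adaptive thresholds can be substituted. Two cases remain open: the exact constant for $\rho$-exogenous streams with $\rho<1$, and unbounded windows of length $O(\log\tau)$.

\appendix
\numberwithin{equation}{section}

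\section{Derivations}

\subsection{Standard Tools}

In (T1)--(T3), $S$ is a sum of independent Bernoulli variables with variance $V$.
\begin{enumerate}[label=(T\arabic*)]
\item Bernstein's inequality: for $x>0$, each of $\PP(S-\EE S\ge x)$ and $\PP(S-\EE S\le-x)$ is at most $\exp\{-x^2/(2V+2x/3)\}$.
\item Kolmogorov's lower bound \citep[Lemma 8.1]{lt}: for every $\gamma>0$, there is a $C$ such that $\PP(S-\EE S\ge x)\ge\exp\{-(1+\gamma)x^2/(2V)\}$ whenever $0<C\sqrt V\le x\le V/C$.
\item If $\EE S$ is an integer, it is a median of $S$ \citep{js}. By lowering the means, it follows that $\PP(S\ge n)\ge1/2$ for every integer $n\le\EE S$.
\item If $N_t=\sum_{r\le t}(\mu_r-E_r)$, then $\PP(\max_{0\le j\le g}(N_{t+j}-N_t)\ge x)\le e^{-2x^2/g}$ for $x>0$, and the same holds for $-N$. This is the maximal martingale form of the inequality of \citet{hoeffding}.
\item On a stable stream, let $G(q)=P(R>q)$ and $D_s=\sup_q|\widehat G_s(q)-G(q)|$. Then $\PP(D_s>x)\le2e^{-2sx^2}$ \citep{massart}.
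\item L\'evy's Borel--Cantelli lemma: if $(\mathcal G_j)$ is a filtration, $F_j\in\mathcal G_j$, and $\sum_j\PP(F_j\mid\mathcal G_{j-1})=\infty$ almost surely, then almost surely infinitely many $F_j$ occur.
\item If $H_j\in[0,1]$ and $\EE H_j\to1$, then $\sum_jH_j/j=\infty$ almost surely. Indeed, $(\log n)^{-1}\sum_{j\le n}H_j/j\to1$ in $L^1$.
\end{enumerate}
A stable stream has no ties almost surely. For $s_t\ge1$ and $\alpha_t\in(0,1)$, it therefore satisfies
\begin{equation}\label{eq:mu}
\mu_t=G(\hat q_t),\qquad|\mu_t-\alpha_t|\le D_{s_t}+1/s_t .
\end{equation}
The variables $E_t$, $\mu_t$ and $\widehat\Lambda_t$ are functions of the uniform variables $G(R_1),G(R_2),\dots$, so their joint law does not depend on $P$.

\subsection{Properties of Regular Window Rules}\label{app:regular}

For proportional rules, $\ell_\tau\sim\log\log\tau$. For sublinear rules, $\ell_\tau\sim(1-\beta)\log\tau$. In both cases,
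\[
\ell_\tau\to\infty,\qquad\epsilon_\tau\to0,\qquad s_\tau/\tau\to1-\theta,\qquad d_\tau^2=2\sigma^2k_\tau\ell_\tau .
\]
The sequences $k_\tau$, $\ell_\tau$, $\epsilon_\tau$ and $d_\tau$ are regularly varying. They thus change by bounded factors when $\tau$ does, and by factors $1+o(1)$ between $t_i$ and $t_{i+1}$. For $\theta>0$, the average of $\epsilon_t/\epsilon_\tau$ over $W_\tau$ tends to $\theta^{-1}\int_{1-\theta}^1x^{-1/2}dx=1/\chi$. For $\theta=0$, it tends to $1=1/\chi$. Hence
\begin{equation}\label{eq:levels}
\sum_{t\in W_\tau}\alpha_t=\alpha k_\tau-(c+o(1))d_\tau .
\end{equation}
For $\theta>0$, $\log(t_{i+1}/t_i)\sim\theta/\log\log t_i$, so that $i=(\log t_i)^{1+o(1)}$. For $\theta=0$, $g_i=t_i^{\beta+o(1)}$, so that $i=t_i^{1-\beta+o(1)}$. In both cases,
\begin{equation}\label{eq:grid}
\ell_{t_i}\sim\log i,\qquad b_i=O\big(k_{t_i}^{1/2}\big)=o(d_{t_i}),
\end{equation}
and each window $W_\tau$ contains $O(\ell_\tau)$ of the times $t_i$.

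\subsection{A Family of Shifted Laws}

Fix a continuous $P$ and a point $q^*$ with $G(q^*)=\alpha$. For $\vartheta\in(0,1)$, let
\[
P_\vartheta=\vartheta P(\,\cdot\mid R>q^*)+(1-\vartheta)P(\,\cdot\mid R\le q^*).
\]
This law is continuous, $P_\alpha=P$, and its total variation distance from $P$ is $|\vartheta-\alpha|$. Considering $q\ge q^*$ and $q<q^*$ separately shows that its survival function is
\begin{equation}\label{eq:family}
G_\vartheta(q)=G(q)+(\vartheta-\alpha)\psi(q),\qquad
\psi(q)=\min\Big\{\frac{G(q)}{\alpha},\frac{1-G(q)}{1-\alpha}\Big\}\in[0,1].
\end{equation}
Since $\min\{\alpha,1-\alpha\}\ge\sigma^2$, we have for every $\vartheta$ that
\begin{equation}\label{eq:psi}
1-\psi(q)\le\frac{|G(q)-\alpha|}{\sigma^2}\le\frac{|G_\vartheta(q)-\alpha|+|\vartheta-\alpha|}{\sigma^2}.
\end{equation}

\section{Proofs}

We call the event $\bar\nu_\tau>\alpha$ a \emph{violation} at $\tau$. If a stream is drawn at random from a class for which the procedure is valid, then the overall probability of a violation is at most $\delta$. Here $\nu_t$ is computed under the stream that was drawn.

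\subsection{Proof of Proposition \ref{prop:prop}}

\begin{proof}
Let $w=\min\{1,1/(2-2\theta)\}$ for Part (1), and $w=1$ for Part (2). Put $\lambda=\sqrt{1-w}$ and $K=\lambda^2w+\theta w^2$, so that $K=\kappa(\theta)^2$ and $K=\theta$, respectively. Suppose that $c<c'<\sqrt K$. Choose $r\in(0,\sigma^2/2)$ so small that
\begin{equation}\label{eq:r}
c'(1-2r/\sigma^2)>c,\qquad c'^2\sigma^2<K\min_{|\vartheta-\alpha|\le r}\vartheta(1-\vartheta).
\end{equation}

\emph{Step 1: a random stream.}
Fix a continuous $P$. Draw $\vartheta$ uniformly from $[\alpha-r,\alpha+r]$, and then draw IID Bernoulli$(\vartheta)$ variables $B_t$. Given these, let the scores be independent with
\[
R_t\sim P_{\vartheta_t},\qquad\vartheta_t=\vartheta+\lambda(B_t-\vartheta).
\]
This is an independent stream with $\nu_t=G_{\vartheta_t}(q_t)$, and it is stable if $w=1$. Let $\PP$ denote the joint law. It suffices to show that a violation occurs $\PP$-almost surely.

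Given $\vartheta$, the pairs $(B_t,R_t)$ are IID and $R_t\sim P_\vartheta$. Put
\[
v=\vartheta(1-\vartheta),\qquad I_t=\one\{R_t>q^*\},\qquad\zeta_t=I_t-\vartheta,\qquad\xi_t=B_t-\vartheta-\lambda\zeta_t .
\]
All moments in Steps 1, 2 and 4 are conditional on $\vartheta$. Since $\operatorname{Cov}(B_t,I_t)=\lambda v$, the variables $\zeta_t$ and $\xi_t$ are centered and uncorrelated, with variances $v$ and $wv$. As $I_t$ is binary and $R_t$ is independent of $B_t$ given $I_t$, we also have $\EE[\xi_t\mid R_t]=0$. Finally, $\vartheta_t-I_t=\lambda\xi_t-w\zeta_t$.

\emph{Step 2: a change of measure.}
Let $\tau_j=j^j$. For large $j$, write $\tau,k,\epsilon,\ell,W$ for the quantities at $\tau_j$, so that $\ell\sim\log j$. Put $\gamma=c'\epsilon/K$ and define
\[
\frac{d\QQ_j}{d\PP}=\prod_{t\le\tau}(1+x_t),\qquad
x_t=\frac{\gamma}{v}\big(\lambda\xi_t\one\{t\in W\}-\theta w\zeta_t\big).
\]
The $x_t$ are centered and uniformly $O(\gamma)$. Hence $\QQ_j$ is a probability measure, $\vartheta$ keeps its law, and the pairs remain independent given $\vartheta$. Because $\EE[\xi_t\mid R_t]=0$, the scores $R_1,\dots,R_\tau$ are, under $\QQ_j$ and given $\vartheta$, IID with law $P_{\vartheta'}$, where $\vartheta'=\vartheta-\theta w\gamma$. For $t\in W$,
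\begin{equation}\label{eq:drift}
\EE_{\QQ_j}[\vartheta_t]-\vartheta'=\EE_{\QQ_j}[\vartheta_t-I_t]=\EE[(\lambda\xi_t-w\zeta_t)x_t]=\gamma K=c'\epsilon .
\end{equation}

\emph{Step 3: a violation is typical under $\QQ_j$.}
By \eqref{eq:family},
\[
\nu_t=G_{\vartheta'}(q_t)+(\vartheta_t-\vartheta')\psi(q_t).
\]
The procedure satisfies \eqref{eq:loss} at each $P_u$ with $u\in(0,1)$, and $\vartheta'$ has a density bounded by $1/(2r)$ on $(0,1)$. By bounded convergence, with $\QQ_j$-probability tending to one,
\[
\frac1k\sum_{t\in W}G_{\vartheta'}(q_t)\ge\alpha-c\epsilon,\qquad
\frac1k\sum_{t\in W}|G_{\vartheta'}(q_t)-\alpha|\le\frac r2 .
\]
For large $j$, $|\vartheta'-\alpha|\le3r/2$, and \eqref{eq:psi} then gives $k^{-1}\sum_{t\in W}\psi(q_t)\ge1-2r/\sigma^2$. By \eqref{eq:drift}, the terms $(\vartheta_t-\vartheta'-c'\epsilon)\psi(q_t)$, $t\in W$, are martingale differences under $\QQ_j$, bounded by one. Their average has variance at most $1/k=o(\epsilon^2)$. The first inequality in \eqref{eq:r} now yields $\QQ_j(\bar\nu_\tau>\alpha)\to1$.

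\emph{Step 4: the cost of the change of measure.}
Let $L_j=\prod_{\tau_{j-1}<t\le\tau}(1+x_t)$. Since $\theta\tau\sim k$,
\[
\sum_{t\le\tau}\EE x_t^2=\frac{\gamma^2}{v}(k\lambda^2w+\tau\theta^2w^2)\sim\frac{k\gamma^2K}{v}=\frac{2c'^2\sigma^2}{Kv}\,\ell .
\]
Under $\QQ_j$, $\log(1+x_t)$ has mean $(1/2+o(1))\EE x_t^2$ and variance $O(\EE x_t^2)$, uniformly in $t$ and $\vartheta$. Chebyshev's inequality and the second inequality in \eqref{eq:r} give $\QQ_j(L_j\le j)\to1$.

\emph{Step 5: conclusion.}
Let $F_j=\{\bar\nu_{\tau_j}>\alpha,\ L_j\le j\}$, and let $\mathcal G_j$ be generated by $\vartheta$ and the first $\tau_j$ pairs. With $H_j=\QQ_j(F_j\mid\mathcal G_{j-1})$,
\[
\PP(F_j\mid\mathcal G_{j-1})=\EE_{\QQ_j}[\one_{F_j}/L_j\mid\mathcal G_{j-1}]\ge H_j/j .
\]
By Steps 3 and 4, $\EE_{\QQ_j}H_j\to1$. On $\mathcal G_{j-1}$, the $\chi^2$-divergence of $\QQ_j$ from $\PP$ is at most $(1+O(\gamma^2))^{\tau_{j-1}}-1$. This tends to zero, because $\tau_{j-1}\gamma^2=O(\log j/j)$. Hence $\EE_\PP H_j\to1$. By (T7) and (T6), infinitely many violations occur almost surely.
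\end{proof}

\subsection{Proof of Proposition \ref{prop:sub}}

\begin{proof}
We prove both parts together, taking $\rho=1$ for Part (1). Suppose that $c<c'<1/\sqrt{2+2\rho}$, and put $b=(1+2\rho)/(2+2\rho)$. Then $1-b>c'^2$ and $2b-1>2\rho c'^2$. Choose $\gamma>0$ with
\begin{equation}\label{eq:b}
b+c'^2+\gamma\le1,\qquad2b-2\rho c'^2-2\gamma>1 .
\end{equation}
Let $\tau_0=1$ and $\tau_j=\min\{\tau:s_\tau\ge\tau_{j-1}\}$. The windows $W_{\tau_j}=(\tau_{j-1},\tau_j]$ are consecutive and disjoint. Their lengths are $\tau_j^{\beta+o(1)}$, so $j=\tau_j^{1-\beta+o(1)}$ and $\ell_{\tau_j}\sim\log j$. Write $k,\epsilon,W$ for the quantities at $\tau_j$.

\emph{Step 1: a random stream.}
For all large $j$, select window $j$ independently with probability $\pi_j=j^{-b}$. Outside the selected windows, draw the scores from $P$. Let $M_t$ be the likelihood ratio of $P_{\alpha+c'\epsilon}$ to $P$ for the scores in $W$ up to time $t$. Let $T_j$ be the first $t\in W$ with $M_t>j^\gamma$, or $\infty$ if there is none. In a selected window, draw $R_t$ from $P_{\alpha+c'\epsilon}$ if $T_j>t-\lceil\rho k\rceil$, and from $P$ otherwise.

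Given the selection, the stream is $\rho$-exogenous, since $k\ge k_t$. For $\rho=1$, the condition on $T_j$ always holds. The stream is then independent, and since $b=3/4$ and $c'<1/2$, it almost surely has the form stated in Part (1). It suffices to show that a violation occurs almost surely.

\emph{Step 2: the shifts cannot be detected.}
Let $L_j$ be the likelihood ratio of a selected window to an unselected one. Under the stable stream, the $L_j$ are independent with mean one. For large $j$, $M_{T_j\wedge\tau_j}\le2j^\gamma$. At most $\rho k$ further factors enter $L_j$, each with second moment $1+c'^2\epsilon^2/\sigma^2$. Hence
\[
\EE L_j^2\le4j^{2\gamma}\exp(\rho kc'^2\epsilon^2/\sigma^2)=j^{2\gamma+2\rho c'^2+o(1)},
\]
and $\sum_j\pi_j^2\EE L_j^2<\infty$ by \eqref{eq:b}. The density martingale $\prod_{j\le n}(1-\pi_j+\pi_jL_j)$ has second moment $\prod_{j\le n}(1+\pi_j^2\operatorname{Var}L_j)$, so it is bounded in $L^2$. The marginal law of the whole score sequence is therefore absolutely continuous with respect to that of the stable stream.

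\emph{Step 3: the shifts cause a violation.}
Call window $j$ \emph{exposed} if
\[
T_j=\infty,\qquad M_{\tau_j}\ge j^{-c'^2-\gamma},\qquad\frac1k\sum_{t\in W}G_{\alpha+c'\epsilon}(q_t)>\alpha .
\]
These conditions depend only on the scores. Under the stable stream, each has probability tending to one. For the first, use Ville's inequality $\PP(T_j<\infty)\le j^{-\gamma}$. For the second, $\log M_{\tau_j}$ has mean $-(c'^2+o(1))\log j$ and variance $O(\log j)$. The third follows from \eqref{eq:loss}, \eqref{eq:family}, \eqref{eq:psi} and $c'>c$. By (T7), $\sum_{j\text{ exposed}}1/j=\infty$ almost surely under the stable stream. By Step 2, this also holds under the random stream.

Given all scores, the windows are selected independently. An exposed window has $L_j=M_{\tau_j}$, so $\pi_jL_j\ge1/j$ by \eqref{eq:b}. Its conditional probability of being selected is
\[
\frac{\pi_jL_j}{1-\pi_j+\pi_jL_j}\ge\frac1{j+1}.
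\]
By the second Borel--Cantelli lemma, some exposed window is selected almost surely. In that window, $\nu_t=G_{\alpha+c'\epsilon}(q_t)$ for all $t$, which is a violation.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}

\begin{proof}
(1) Both $\hat q_t$ and the conditional law of $R_t$ are $\F_{s_t}$-measurable, and hence so is $\mu_t$. For $t\in W_\tau$, we have $s_t\le s_\tau\le t-1$. Conditioning successively on $\F_{\tau-1},\dots,\F_{s_\tau}$ gives the product form.

(2) If all times in $W_\tau$ are abstentions, then $\bar\nu_\tau=0$. Otherwise, let $t$ be the last time in $W_\tau$ without abstention. Since $\nu_r\le\mu_r$ and $s_t\le s_\tau$, we get $k_\tau\bar\nu_\tau\le\Lambda_t\le\alpha k_t\le\alpha k_\tau$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:deposit}}

\begin{proof}
Write $k,d,\ell$ for the quantities at $t_i$, and let $i$ be large. Lowering the Bernoulli means raises the left-hand side of \eqref{eq:deposit} and lowers the right-hand side. We may thus assume that $\EE S=u_i+ad=(\alpha+o(1))k$. Write $\operatorname{Var}S=v\sigma^2k$. By concavity of $p(1-p)$, $v\le1+o(1)$. All error terms below are uniform in $S$.

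By (T1), $d^2=2\sigma^2k\ell$ and $d/k\to0$,
\[
\PP(S\le u_i)\le\exp\{-a^2\ell/(v+o(1))\}.
\]
If $v\le a^2/3$, this is at most $i^{-3+o(1)}\le\delta_i$, and \eqref{eq:deposit} holds with any $f$. If $v>a^2/3$, then (T2) applies with $x=(h-a)d$ and gives
\[
\PP(S\ge u_i+hd)\ge\exp\{-((h-a)^2+o(1))\ell/v\}.
\]
The ratio of the two probabilities is then at most $\exp\{-(2ah-h^2+o(1))\ell/v\}$. The claim follows from $2ah-h^2>0$, $v\le1+o(1)$ and \eqref{eq:grid}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}

\begin{proof}
We may take the scores to be uniform on $[0,1]$, so that $q^*=1-\alpha$. Drop the index $\tau$, and let $c_0=(1-\theta)^3/2$. For large $\tau$, all $s_t$ with $t\in W$ lie in $[c_0\tau,s]$. We first find an event $\Omega\in\F_s$, whose complement has probability smaller than any power of $\tau$, on which
\begin{equation}\label{eq:omega}
\max_{t\in W}|\mu_t-\alpha|=o(1),\qquad
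\Lambda-\widehat\Lambda=k\{\alpha-\widehat G_s(q^*)\}+o(d),
\end{equation}
with deterministic error bounds.

By (T5) and a union bound, we may require that $D_n\le\tau^{-1/2}\log\tau$ for all $n\in[c_0\tau,s]$. The first claim then follows from \eqref{eq:mu}. For the second, note that $\Lambda-\widehat\Lambda=\sum_{t\in W}(G-\widehat G_s)(\hat q_t)$. If $\theta=0$, it holds because $D_s=o(\epsilon)$.

If $\theta>0$, then \eqref{eq:mu} gives $|\hat q_t-q^*|\le\tau^{-1/3}$ for $t\in W$. For a fixed $q$ with $|q-q^*|\le2\tau^{-1/3}$, apply (T1) to the number of scores between $q$ and $q^*$. This gives
\[
\PP\big(|(G-\widehat G_s)(q)-(G-\widehat G_s)(q^*)|>\tau^{-3/5}\big)\le2\exp(-c_1\tau^{2/15})
\]
for some $c_1>0$. Take a union bound over a grid of mesh $1/\tau$, and use monotonicity between grid points. We may then also require that the difference above is at most $2\tau^{-3/5}=o(\epsilon)$ at every $\hat q_t$, which proves \eqref{eq:omega}.

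Let $T=x(S-\Lambda)+yk\{\alpha-\widehat G_s(q^*)\}$ and $V_0=x^2+y^2\theta/(1-\theta)$. A centered Bernoulli$(p)$ variable has log moment generating function $(1+o(1))z^2\sigma^2/2$ as $z\to0$ and $p\to\alpha$. Condition on $\F_s$, apply Lemma \ref{lem:reduce}(1) to $S$, and then integrate over the binomial variable $s\widehat G_s(q^*)$. Since $k/s\to\theta/(1-\theta)$, we obtain, for $z\to0$,
\[
\EE[\one_\Omega e^{zT}]\le\exp\{(V_0+o(1))z^2\sigma^2k/2\}.
\]
With $z=d/(V\sigma^2k)$, Markov's inequality gives
\[
\PP\big(\Omega,\ T\ge(1-o(1))d\big)\le\exp\{-(2/V-V_0/V^2+o(1))\ell\}.
\]
Here $2/V-V_0/V^2>1/V$. Since $\ell=O(\log\tau)$, the probability of $\Omega^c$ is negligible, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\begin{proof}
Steps 1 and 2 prove Part (1), and Steps 3 and 4 prove Part (2).

\emph{Step 1: misleading checks.}
Call check $i$ \emph{misleading} if it is funded, $\Lambda_{t_i}\ge u_i+ad_{t_i}$ and $S_{t_i}\le u_i$. The first two conditions are determined at time $s_{t_i}$. By Lemma \ref{lem:reduce}(1) and \eqref{eq:deposit}, whenever $f_i<\infty$,
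\[
\PP(i\text{ is misleading})\le\delta_i+f_i\,\PP(i\text{ is funded and gives a warning}).
\]
Checks with $f_i=\infty$ are never funded. The last terms sum to the expected total of forfeited deposits. No account is ever overdrawn, and the initial balances sum to $\delta/4$. Since also $\sum_i\delta_i=\delta/4$, a misleading check exists with probability at most $\delta/2$.

\emph{Step 2: times between checks.}
Let $t\in(t_i,t_{i+1}]$. Both $t-t_i$ and $s_t-s_{t_i}$ lie in $[0,g_i]$. With $N$ as in (T4),
\[
\Lambda_t-S_t=(\Lambda_{t_i}-S_{t_i})+(N_t-N_{t_i})-(N_{s_t}-N_{s_{t_i}}).
\]
Apply (T4) twice with $x=b_i/2$. Outside an event of probability $2\sum_i\delta_i=\delta/2$, the last two terms together contribute at most $b_i$, for all $i$ and $t$. If check $i$ passed and is not misleading, then $\Lambda_{t_i}-S_{t_i}\le(a+2\eta)d_{t_i}$. As $E_t\le1$, condition \eqref{eq:issue} then implies $\Lambda_t\le\alpha k_t$. Lemma \ref{lem:reduce}(2) gives Part (1).

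\emph{Step 3: typical counts on a stable stream.}
Let $J_\tau$ be the set of times from the last $t_i\le s_\tau$ up to $\tau$. It contains the end of every check used during $W_\tau$. The windows $W_t$ with $t\in J_\tau$ lie in a deterministic interval of length $O(k_\tau)$. For large $\tau$, their thresholds use at least $c_0\tau$ scores, where $c_0=(1-\theta)^3/2$.

The sequence $nD_n$ is a submartingale. Doob's inequality and (T5) give $\max_{c_0\tau\le n\le\tau}D_n=O_\PP(\tau^{-1/2})=o_\PP(\epsilon_\tau)$. By (T4), $\max_{t\in J_\tau}|S_t-\Lambda_t|=O_\PP(\sqrt{k_\tau})=o_\PP(d_\tau)$. Together with \eqref{eq:mu} and \eqref{eq:levels}, this shows that, uniformly in $t\in J_\tau$, each of $S_t$, $\Lambda_t$ and $\widehat\Lambda_t$ equals
\[
\alpha k_t-(c+o_\PP(1))d_t .
\]
Recall that $c=a+3\eta$ and $b_i=o(d_{t_i})$. With probability tending to one, all checks ending in $J_\tau$ are therefore eligible and have counts in the passing range, and \eqref{eq:issue} holds throughout $W_\tau$. If these checks are also funded, then $\nu_t=\mu_t$ on $W_\tau$, and all claims in Part (2) follow.

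\emph{Step 4: funding on a stable stream.}
An eligible check that gives a warning has $S_{t_i}-\widehat\Lambda_{t_i}\ge hd_{t_i}$. By Lemma \ref{lem:stable} with $x=y=1/h$, this has probability at most $i^{-(1-\theta)h^2+o(1)}$. By Lemma \ref{lem:deposit} and \eqref{eq:param}, there is a $\gamma>0$ such that, for all large $i$, $f_i\le i^{-\gamma}$ and
\[
f_i\,\PP(i\text{ is eligible and gives a warning})\le i^{-(2ah-\theta h^2)+o(1)}\le i^{-1-\gamma}.
\]
For large $j$, the expected total forfeited from account $j$ is thus at most $2^{-\gamma j}$. Its initial balance is of order $j^{-2}$. By Markov's inequality, less than half of it is forfeited, with probability tending to one as $j\to\infty$.

When check $i$ of this account requests funding, the earlier unsettled checks end in $[s_{t_i},t_i]$. There are $O(j)$ of them, by Appendix \ref{app:regular}. Their deposits from this account, together with $f_i$, amount to $O(j2^{-\gamma j})$, which is less than half of the initial balance for large $j$. Hence, with probability tending to one, every eligible check of account $j$ is funded. The checks ending in $J_\tau$ are $O(\log i)$ consecutive checks near some index $i\to\infty$, so they belong to at most two accounts. This completes the proof.
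\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(1) By Theorem \ref{thm:alg}, Algorithm \ref{alg:grow} is valid for exogenous streams and has loss at most $c'$ whenever $c'>c>\kappa(\theta)$. Propositions \ref{prop:prop}(1) and \ref{prop:sub}(1) give the matching lower bound for the smaller class of independent streams.

(2) The lower bound is Proposition \ref{prop:prop}(2) for $\theta>0$, and is trivial for $\theta=0$. For the upper bound, let $\sqrt\theta<a<c$ and $\eta=(c-a)/3$. Run Algorithm \ref{alg:grow} without accounts, and declare check $i$ funded if it is eligible and $i\ge i_0$. A misleading check then satisfies both $\Lambda_{t_i}-S_{t_i}\ge ad_{t_i}$ and $\Lambda_{t_i}-\widehat\Lambda_{t_i}\ge ad_{t_i}$. It therefore satisfies the event in Lemma \ref{lem:stable} with $x=-\theta/a$ and $y=(1-\theta)/a$, for which
\[
x^2+\frac{y^2\theta}{1-\theta}=\frac{\theta}{a^2}<1 .
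\]
By \eqref{eq:grid}, the probabilities of these events are summable, and they do not depend on $P$. Choose $i_0$ so that their sum over $i\ge i_0$ is at most $\delta/2$. Step 2 of Appendix \ref{app:alg} gives validity for stable streams. Step 3 gives loss at most $c'$ for every $c'>c$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fixed}}

\begin{proof}
Write $\mu_i=\EE B_i$. Let $A^*$ index the $m-1$ largest means, and put $r=\sum_{i\in A^*}(1-\mu_i)\le m$. Since $\EE S>m-1$, every set $A$ of size $m-1$ satisfies
\[
\sum_{i\notin A}\mu_i\ge\EE S-(m-1-r)\ge r .
\]
Let $p(A)$ be the probability that the set of successes is exactly $A$. For $i\notin A$, $p(A\cup\{i\})\ge\mu_ip(A)$. Summing over all $A$ of size $m-1$ and all $i\notin A$ gives $m\,\PP(S=m)\ge r\,\PP(S=m-1)$. By (T3), $\PP(S\ge m-1)\ge1/2$. Hence
\[
\PP(S\ge m)\ge\frac{r}{2(m+r)}\ge\frac r{4m}.
\]
Since $m\ge3$, there is a $j\in A^*\setminus\{k\}$, and
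\[
\prod_{i<k}(1-\mu_i)\le(1-\mu_j)\exp\Big(-\sum_{i\ne j,k}\mu_i\Big)\le r\,e^{2-\alpha k}.
\]
The last two displays give the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
(1) Put $f=4me^{2-\alpha k}$. The assumption $kf\le\delta$ implies $\alpha k>2$, so that $m\ge3$. Let $T=\inf\{t:S_t\ge m\}$. By Lemma \ref{lem:reduce}(2), a violation requires a time $t\ge t_0$ with
\[
T>t-k,\qquad\Lambda_t>\alpha k,\qquad E_r=0\ \text{ for all }r\in W_t\setminus\{t\}.
\]
The first two conditions are $\F_{t-k}$-measurable. By Lemmas \ref{lem:reduce}(1) and \ref{lem:fixed}, the probability of all three is at most
\[
f\,\PP(T>t-k,\ S_t\ge m)\le f\,\PP(t-k<T\le t).
\]
The sum over $t$ is at most $kf\le\delta$, which proves validity.

Now consider a stable stream, and put $\bar p_t=p_t+2t^{-2/5}$. This sequence is non-increasing, and $\sum_t\bar p_t^m<\infty$ because $m\ge3$. By \eqref{eq:mu} and (T5), the event that $p_t\le\mu_t\le\bar p_t$ for all $t\ge t_0$ has probability tending to one as $t_0\to\infty$. By Lemma \ref{lem:reduce}(1),
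\[
\sum_{t\ge t_0}\PP\big(S_t\ge m,\ \mu_r\le\bar p_r\text{ for all }r\in W_t\big)\le\binom km\sum_{t\ge t_0}\bar p_{t-k}^{\,m},
\]
which tends to zero. For large $t_0$, with probability at least $1-\delta'$, the bounds on $\mu_t$ therefore hold and $T=\infty$. On this event $\mu_t\to0$. By the strong law for bounded martingale differences, the times with $E_t=1$ then have density zero almost surely. Each causes at most $k-1$ abstentions. At all other times $t\ge t_0$, we have $\nu_t=\mu_t\ge p_t$.

(2) Fix $P$ and $\lambda\in(\alpha k/m,1)$. Draw IID variables $U_t\sim P$. Given these, draw the scores independently: $R_t=U_t$ with probability $\lambda$, and otherwise $R_t$ is a fresh draw from $P$. This is an independent stream, whose true miscoverage rate is at least $\lambda\one\{U_t>q_t\}$. A window with $m$ times at which $U_t>q_t$ is thus a violation.

Marginally, the scores form the stable stream with law $P$, for which $\mathcal T=\{t:G(q_t)\ge p_t\}$. The pairs $(U_t,R_t)$ are IID with a symmetric law. Given all scores, the $U_t$ are therefore independent, and $U_t>q_t$ has conditional probability at least $(1-\lambda)G(q_t)$.

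Let $J$ be the set of $j$ for which $W_{jk}$ contains at least $m$ elements of $\mathcal T$. Suppose that $\mathcal T$ has lower density greater than $\alpha$. Since $\alpha\ge(m-1)/k$, the set $J$ then has positive lower density. As $(p_t)$ is non-increasing, $\sum_jp_{jk}^m=\infty$, and summation by parts gives $\sum_{j\in J}p_{jk}^m=\infty$. Given the scores, the windows $W_{jk}$ with $j\in J$ contain $m$ times with $U_t>q_t$ independently, each with probability at least $(1-\lambda)^mp_{jk}^m$. A violation thus has conditional probability one. By validity, $\mathcal T$ has lower density greater than $\alpha$ with probability at most $\delta$.
\end{proof}

\end{document}
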